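# Minimax accuracy of differentially private algorithms for stochastic aggregative games over arbitrary time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectivity conditions ensure that private Nash equilibrium seeking converges, but they do not say how much accuracy a given network permits. This paper determines the minimax error of every player, at every time and on every sequence of directed graphs. The games are strongly monotone, with Lipschitz expected gradients and bounded sampled gradients. Player $i$ holds $S_i$ samples and requires $(\epsilon_i,\delta_i)$-differential privacy of the whole transcript, where $1/S_i\le\epsilon_i\le1$ and $0\le\delta_i\le S_i^{-2}$. Players use independent randomness, and message size and computation are unrestricted. Up to constants that depend on the class of games, including the number of players and the dimension, the error equals the sampling error plus the value of an explicit recursion on the graph sequence. One algorithm attains this value when the sequence is known. Another attains it within a polylogarithmic factor without knowing the sequence. For identical sample sizes and privacy levels, the network matters only through the order of mutual knowledge that it can establish. For unequal levels, a dimension-dependent exponent can survive unlimited communication.

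**Keywords:** Differential privacy; Stochastic aggregative games; Time-varying graphs; Minimax error

## 1. Introduction

In an aggregative game, each player's loss depends on her own strategy and on the sum of all strategies. Without a coordinator, information about this sum has to travel through a network whose links may change over time. Koshal et al. (2016) designed equilibrium seeking algorithms for such networks. Lei and Shanbhag (2018) treated stochastic losses with growing batches and growing numbers of consensus steps.

The messages of these algorithms expose the players' samples. Wang et al. (2022) protected the samples by differential privacy and retained exponential convergence on jointly connected graphs. Their Theorem 4.4 involves three resources: samples, a privacy level and consensus steps. Without privacy, the third is hardly needed, since a player could send everything she knows once. With privacy, she cannot describe her whole response function accurately. She must first learn where it matters, from players who face the same difficulty. This suggests a question: *given the actual sequence of graphs, and each player's samples and privacy level, how accurately can each player find her equilibrium strategy?*

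Research on private equilibrium seeking has mostly analyzed particular algorithms under connectivity assumptions (Chen & Ma, 2025; Meng & Ma, 2026; Wang & Nedić, 2024; Ye et al., 2022). Liu et al. (2025) proved impossibility results for polymatrix games in which whole payoff matrices are protected. For sample-level privacy, minimax bounds are known in federated learning and estimation (Auddy, Cai, & Chakraborty, 2026; Auddy, Peng, & Paul, 2026; Gao et al., 2024; Lowy & Razaviyayn, 2023). It is also known that local privacy can make interaction necessary (Dagan & Feldman, 2020; Joseph et al., 2020; Smith et al., 2017). To our knowledge, none of these works determines the optimal error on a prescribed time-varying network.

Under Assumptions 2.1–2.2 below, and with the number of players $N$ and the strategy dimension $n$ fixed, the contributions are as follows.

(i) A recursion $r_j(t)$ is defined on an arbitrary graph sequence. Every private algorithm leaves player $j$ with a worst-case error of order at least $\max_iS_i^{-1/2}+r_j(T)$ at time $T$.

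(ii) An algorithm that knows the graph sequence attains this order for all players at once. There is no logarithmic gap, for either pure or approximate privacy. An algorithm that knows neither the sequence nor $T$ loses a polylogarithmic factor.

(iii) For identical parameters and $\delta=0$, we obtain $r_j(T)=(S\epsilon)^{-1+(n/(n+1))^R}$, where $R$ is the order of mutual knowledge available to player $j$. On jointly connected graphs, $O(\ln\ln S)$ steps therefore give the best order of error. The schedule in Theorem 4.4 of Wang et al. (2022) takes on the order of $\ln^2S$ steps to use $S$ samples. For unequal parameters, the limiting errors are also found.

Several ideas are borrowed. Tabulating responses on a grid of aggregates appears in Cummings et al. (2015), and our inner iteration is the input-perturbed mini-batch method of Wang et al. (2022). The lower bound combines pointer chasing (Nisan & Wigderson, 1993), used for privacy by Joseph et al. (2020), with fingerprinting and score arguments (Bun et al., 2014; Cai et al., 2023). The dependence on $\delta$ uses the replication idea of Steinke and Ullman (2016).

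**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The law of $X$ is $\mathcal L(X)$, and $d_{TV}$ is the total variation distance. We write
$$\operatorname{dep}(X;Z)=d_{TV}\big(\mathcal L(X,Z),\mathcal L(X)\otimes\mathcal L(Z)\big)=\mathbb E\,d_{TV}\big(\mathcal L(X|Z),\mathcal L(X)\big).$$
Random elements take values in standard Borel spaces. Positive constants $c,C,C_0,C_1$ depend only on $N$, $n$, the strategy sets and the numbers $m,L,G$ below. The values of $c$ and $C$ may change between lines.

## 2. Preliminaries and problem formulation

### 2.1. Stochastic aggregative games

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^n$ with non-empty interior. She minimizes $\mathbb E[f_i(x_i,\bar x,\xi_i)]$, where $\bar x=\sum_ix_i$. Put $\mathcal X=\prod_i\mathcal X_i$, $y_i(x)=\bar x-x_i$ and $\mathcal Y_i=\sum_{l\ne i}\mathcal X_l$. On $\mathcal X_i\times\mathcal Y_i$, define
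$$g_i(x_i,y,\xi_i)=\nabla_{x_i}\big[f_i(x_i,x_i+y,\xi_i)\big],\qquad F_i(x_i,y)=\mathbb E[g_i(x_i,y,\xi_i)],$$
and let $\phi(x)=(F_i(x_i,y_i(x)))_{i\in\mathcal V}$. Fix $L>m>0$ and $G>m\max_i\operatorname{diam}\mathcal X_i$.

**Assumption 2.1.** The map $\phi$ is $m$-strongly monotone and $L$-Lipschitz. Each $F_i$ is $L$-Lipschitz in $y$. Each $g_i$ is continuous in $(x_i,y)$, and $\|g_i\|\le G$.

These conditions correspond to Assumptions 2.3–2.5 and 3.1 of Wang et al. (2022). They give a unique Nash equilibrium $x^*$.

### 2.2. Distributed algorithms

Let $\mathcal G_t=(\mathcal V,\mathcal E_t)$, $t\ge1$, be any deterministic sequence of directed graphs. At time $0$, player $i$ has $S_i$ independent samples of $\xi_i$ and her own random numbers. These are independent across players.

Each edge $(i,j)\in\mathcal E_t$ carries a message that is sent at time $t-1$ and received at time $t$. It may be any measurable function of what its sender has at time $t-1$. At time $T$, player $j$ computes a strategy $\hat x_j$, which is not transmitted. An algorithm may depend on everything except the laws of the $\xi_i$. In our algorithms, each player uses only her own loss function.

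**Definition 2.1.** For $0\le t'\le t$, write $(i,t')\preceq(j,t)$ if there are players $i=v_{t'},\dots,v_t=j$ such that $v_{u-1}=v_u$ or $(v_{u-1},v_u)\in\mathcal E_u$ for $t'<u\le t$. Let $\tau_{ij}(t)$ be the largest such $t'$, and let $\tau_{ij}(t)=-1$ if there is none.

Thus $\tau_{ij}(t)$ dates the latest news of $i$ that can have reached $j$. It is a vector clock in the sense of Mattern (1989). Note that $\tau_{jj}(t)=t$, and $\tau_{ij}(t)<t$ for $i\ne j$.

### 2.3. Attack model and differential privacy

The adversary observes the *transcript*, which consists of all messages on all edges.

**Definition 2.2.** An algorithm is *private* if, for every $i$, any two collections of datasets $D,D'$ that differ in one sample of player $i$, and every event $\Upsilon$,
$$\mathbb P\{\text{transcript}\in\Upsilon\mid D\}\le e^{\epsilon_i}\,\mathbb P\{\text{transcript}\in\Upsilon\mid D'\}+\delta_i .$$

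**Assumption 2.2.** For all $i$, we have $S_i\ge2$, $1/S_i\le\epsilon_i\le1$ and $0\le\delta_i\le S_i^{-2}$.

**Problem.** Determine $\mathrm{Err}_j(T)=\inf\sup\|\hat x_j-x_j^*\|_2$, where the infimum is over private algorithms and the supremum is over games satisfying Assumption 2.1.

### 2.4. A recursion on the graph sequence

Set
$$s=\max_iS_i^{-1/2},\quad \eta_i=\frac1{S_i\epsilon_i},\quad \Lambda_i=\ln\frac1{\delta_i}\in[1,\infty],\quad \omega_i(K)=\min\{K,\sqrt{K\Lambda_i}\}.$$
Define $\Psi_i(r)=\eta_i$ for $0<r\le\eta_i$, and
$$\Psi_i(r)=\min\Big\{(\eta_ir^n)^{\frac1{n+1}},\ (\eta_i^2\Lambda_ir^n)^{\frac1{n+2}}\Big\}\quad\text{for }r\ge\eta_i .$$
For $r\ge\eta_i$, the number $h=\Psi_i(r)$ is the solution of
$$h=\eta_i\,\omega_i\big((r/h)^n\big).\tag{1}$$
Equation (1) balances the spacing $h$ of a grid in a ball of radius $r$ against the noise needed to publish one value per grid point. The function $\Psi_i$ is continuous and non-decreasing. With $\beta=(n+1)/(n+2)$, it satisfies
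$$\eta_i\le\Psi_i(r)\le\max\{r,\eta_i\},\qquad \Psi_i(\lambda r)\le\lambda^\beta\Psi_i(r)\quad(\lambda\ge1).\tag{2}$$

Put $h_i(-1)=1$ and, for $t\ge0$,
$$r_j(t)=\max_{i\ne j}h_i\big(\tau_{ij}(t)\big),\qquad h_j(t)=\Psi_j\big(r_j(t)\big).\tag{3}$$
By induction, these numbers lie in $(0,1]$ and do not increase with $t$.

**Theorem 2.1.** *Under Assumptions 2.1–2.2, for every graph sequence, every $T\ge0$ and every player $j$,*
$$c\,\big(s+r_j(T)\big)\le\mathrm{Err}_j(T)\le C\,\big(s+r_j(T)\big).$$
*The constants do not depend on the graphs, on $T$, or on $(S_i,\epsilon_i,\delta_i)_{i\in\mathcal V}$.*

The upper bound follows from Theorems 3.1 and 3.3. The lower bound is Theorem 4.1.

## 3. Differentially private distributed algorithms: upper bounds

Let $\alpha=m/L^2$, $\kappa=\sqrt{1-m^2/L^2}$ and $q=(1+\kappa)/2$. For $y\in\mathcal Y_i$, the map $F_i(\cdot,y)$ is $m$-strongly monotone and $L$-Lipschitz. Hence
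$$u\mapsto\Pi_{\mathcal X_i}\big(u-\alpha F_i(u,y)\big)\tag{4}$$
is a $\kappa$-contraction. Its fixed point is the best response $B_i(y)$, which is $(L/m)$-Lipschitz in $y$.

A *table* of player $i$ is a function $\hat B_i:\mathcal Y_i\to\mathcal X_i$ with finitely many values. To *decode* $N$ tables, one for each player, means to minimize $\max_i\|x_i-\hat B_i(y_i(x))\|$ over a fixed finite $s$-net of $\mathcal X$.

Write $\bar\Psi_i=\max\{\Psi_i,s\}$, $\bar h_i=\max\{h_i,s\}$ and $\bar r_i=\max\{r_i,\eta_i,s\}$. From (2)–(3), for $t\ge0$,
$$\bar\Psi_i(\bar r_i(t))=\bar h_i(t),\qquad \bar h_{i'}(\tau_{i'i}(t))\le\bar r_i(t)\quad\text{for all }i'\in\mathcal V.\tag{5}$$

**Procedure Refine.** Player $i$ is given $N$ tables, a radius $r\in[\max\{\eta_i,s\},1]$ and a sample share $w\in(0,1]$.

1. *Centre.* Decode the tables to obtain $\tilde x$. Set $z=y_i(\tilde x)$, $H=\bar\Psi_i(r)$, $H_l=2^{\beta l}H$ and $K=(r/\Psi_i(r))^n$. Note that $H\le r$.
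2. *Grid.* Split $\mathcal Y_i$ into the shells $Y_0=\{\|y-z\|\le r\}$ and $Y_l=\{2^{l-1}r<\|y-z\|\le2^lr\}$, $l\ge1$. Choose a maximal $H_l$-separated set $Z_l\subset Y_l$.
3. *Strategy update.* Let $b_k=\lfloor(1-q)q^kwS_i\rfloor$, and let $k^*\ge0$ be the first index with $b_k=0$. For each grid point $v$, start $u_v$ at a prescribed point of $\mathcal X_i$. For $k=k^*-1,\dots,0$, take $b_k$ unused samples and update, for all $l$ and $v\in Z_l$,
$$u_v\leftarrow\Pi_{\mathcal X_i}\Big(u_v-\alpha\Big[\frac1{b_k}\sum_{\iota=1}^{b_k}g_i(u_v,v,\xi_i^\iota)+H_l\,\zeta_{v,k}\Big]\Big).$$
The noise coordinates are independent and centred, with standard deviation $C_0S_i/b_k$. They are Laplace if $K\le\Lambda_i$ and Gaussian otherwise.
4. *Output.* For $y\in Y_l$, set $\hat B_i(y)=u_v$, where $v$ is a nearest point of $Z_l$.

The procedure uses at most $wS_i$ samples. Each player also computes a *local table*, which she never sends. It results from steps 2–4 with the single shell $Y_0=\mathcal Y_i$, spacing $H_0=s$, share $w=1$ and no noise. It may reuse samples.

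**Algorithm 1 (unknown graph sequence).**

*Initialization.* Let $w=1/\lceil\log_2(1/s)\rceil$. Every player holds $N$ constant tables, each with label $1$.

*Message passing.* Players forward the tables they hold. For each owner, they keep the table with the smallest label.

*Update.* At each time $t\ge0$, let $r$ be the largest of the $N$ labels held by player $i$. If $\bar\Psi_i(r)$ is at most half of her own label, she runs Refine with $(r,w)$. The result becomes her table, with label $\bar\Psi_i(r)$. She repeats this until the test fails.

*Output.* At any time, player $j$ decodes her local table together with the other players' tables, and takes the $j$th component.

**Algorithm 2 (known graph sequence and horizon).**

*Initialization.* Let $w_k=(2N)^{-k}$. For each $j$, form a tree with root $(j,T)$ at depth $0$. A node $(i,t)$ at depth $k$ is a leaf if $t=-1$ or $w_k\le s$. Otherwise it has the $N$ children $(i',\tau_{i'i}(t))$, $i'\in\mathcal V$. Leaves carry constant tables known to everyone.

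*Message passing.* Players forward all refined tables that they have produced or received.

*Update.* At an inner node $(i,t)$ of depth $k\ge1$, player $i$ runs Refine at time $t$ on the children's tables, with radius $\bar r_i(t)$ and share $w_k$. Nodes with the same time are processed in order of decreasing depth.

*Output.* Player $j$ decodes her local table together with the other players' tables at depth $1$ of her tree, and takes the $j$th component.

Both algorithms are feasible. In Algorithm 1, a label at least halves at each refinement and never falls below $s$, so a player refines at most $1/w$ times. In Algorithm 2, a player owns at most $N^k$ nodes of depth $k\ge1$, and $\sum_{k\ge1}N^kw_k=1$. The children's tables arrive in time by Definition 2.1. Neither schedule depends on the samples.

### 3.1. Privacy analysis of Algorithms 1–2

We use the Laplace and Gaussian mechanisms (Dwork & Roth, 2014, Theorems 3.6 and 3.22). For a query with $\ell_1$-sensitivity $\Delta_1$, Laplace noise of scale $\Delta_1/\epsilon$ gives $(\epsilon,0)$-differential privacy. For $\ell_2$-sensitivity $\Delta_2$ and $\epsilon<1$, Gaussian noise with standard deviation greater than $\Delta_2\sqrt{2\ln(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-differential privacy.

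**Theorem 3.1.** *Under Assumptions 2.1–2.2, Algorithms 1–2 are private if $C_0$ is large enough. The guarantee for player $i$ also holds when the adversary has the samples and random numbers of all other players.*

**Proof.** A volume comparison gives $|Z_l|\le3^n2^{n(1-\beta)l}K$. One iteration of step 3 adds the noise $(\zeta_{v,k})_v$ to the query
$$\Big(\frac1{H_lb_k}\sum_\iota g_i(u_v,v,\xi_i^\iota)\Big)_{l\ge0,\ v\in Z_l}.$$
Since $n(1-\beta)<\beta$, its sensitivities satisfy
$$\Delta_1\le\frac{C}{b_k}\sum_l\frac{|Z_l|}{H_l}\le\frac{CK}{b_kH},\qquad \Delta_2\le\frac C{b_k}\Big(\sum_l\frac{|Z_l|}{H_l^2}\Big)^{1/2}\le\frac{C\sqrt K}{b_kH}.$$
For the chosen type of noise, a standard deviation of $C\omega_i(K)/(\epsilon_ib_kH)$ is therefore sufficient. By (1), this equals $CS_i\Psi_i(r)/(b_kH)\le CS_i/b_k$.

A given sample enters at most one such query. Nothing that affects the transcript before this query depends on the sample, and everything afterwards depends on it only through the noisy answer. The claim follows by post-processing. The argument is unchanged when the other players' samples and random numbers are fixed. □

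### 3.2. Convergence analysis of Algorithms 1–2

Put $c_0=(1-\kappa)/(4N)$, $y_i^*=y_i(x^*)$ and $p=3n+7$. Define the *defect* of a table by
$$\Delta(\hat B_i)=\sup_{y\in\mathcal Y_i}\big(\|\hat B_i(y)-B_i(y)\|-c_0\|y-y_i^*\|\big)_+ .$$

**Lemma 3.1.** *If $\tilde x$ is decoded from tables with largest defect $\Delta$, then $\|\tilde x-x^*\|\le C(\Delta+s)$.*

**Proof.** Let $e(x)=\max_i\|x_i-B_i(y_i(x))\|$. Since $B_i$ is Lipschitz, $e(x)\le C\|x-x^*\|$.

The map $\Phi(x)=\Pi_{\mathcal X}(x-\alpha\phi(x))$ is a $\kappa$-contraction with fixed point $x^*$. By (4), $\|\Phi_i(x)-x_i\|\le2e(x)$. Hence
$$(1-\kappa)\|x-x^*\|\le\|\Phi(x)-x\|\le2\sqrt N\,e(x).$$
The decoding objective differs from $e(x)$ by at most $\Delta+c_0\sqrt N\|x-x^*\|$. It therefore lies between $\frac{1-\kappa}{4\sqrt N}\|x-x^*\|-\Delta$ and $C\|x-x^*\|+\Delta$. Compare $\tilde x$ with a net point within distance $s$ of $x^*$. □

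**Lemma 3.2.** *There is $C_1\ge\max\{1,\operatorname{diam}\mathcal X\}$ with the following property. If each input table of Refine satisfies $\|\Delta\|_2\le Ar$ with $A\ge1$, then its output satisfies*
$$\|\Delta\|_2\le C_1w^{-p}A^\beta\,\bar\Psi_i(r).\tag{6}$$
*A local table satisfies $\|\Delta\|_2\le Cs$.*

**Proof.** Condition on the input tables, which are independent of the unused samples. Let $v\in Z_l$. At step $k$, the sampling error has $L^p$ norm at most $Cb_k^{-1/2}\le CsS_i/b_k$. The added noise has $L^p$ norm at most $CH_lS_i/b_k$.

We have $b_k\ge(1-q)q^kwS_i/2$ for $k<k^*$, and $\kappa^{k^*}\le q^{k^*}\le C/(wS_i)$. The contraction (4) thus gives, at the end of step 3,
$$\|u_v-B_i(v)\|_p\le C\kappa^{k^*}+C\sum_{k<k^*}\kappa^k\frac{H_lS_i}{b_k}\le\frac{CH_l}w .$$

Set $X_v=\|u_v-B_i(v)\|+(L/m+c_0)H_l$. Every point of $Y_l$ is within $H_l$ of $Z_l$, so
$$\Delta\le\max_v\,(X_v-c_0\|v-y_i^*\|)_+ .$$
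For $X\ge0$ and $a>0$, we have $(X-a)_+^2\le\min\{X^2,X^pa^{2-p}\}$. Therefore
$$\mathbb E\Delta^2\le Cw^{-p}\sum_lH_l^2\sum_{v\in Z_l}\Big(1+\frac{\|v-y_i^*\|}{H_l}\Big)^{-(n+1)-(2n+4)}.\tag{7}$$
Because $Z_l$ is $H_l$-separated, the inner sum is at most $C$, even with the exponent $-(n+1)$ alone. This proves the claim for the local table.

Let $d=\|z-y_i^*\|$. If $l\ge1$ and $2^lr\ge4d$, then every $v\in Z_l$ satisfies
$$\|v-y_i^*\|\ge2^{l-2}r\ge2^{l/(n+2)}H_l/4 .$$
The inner sum in (7) is then at most $C4^{-l}$, so these shells contribute at most $Cw^{-p}H^2$ in total. The remaining shells contribute at most $Cw^{-p}H^2(1+d/r)^{2\beta}$.

Finally, Lemma 3.1 and $s\le r$ give $\|d\|_2\le CAr$. Removing the conditioning and applying Jensen's inequality proves (6). □

**Theorem 3.2.** *Under Assumptions 2.1–2.2, on every graph sequence, the output of Algorithm 1 at every time $T$ satisfies*
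$$\|\hat x_j-x_j^*\|_2\le C\big(\ln(e/s)\big)^{(n+2)p}\big(s+r_j(T)\big),\qquad j\in\mathcal V.$$

**Proof.** Let $A=(C_1w^{-p})^{n+2}$, so that $C_1w^{-p}A^\beta=A$. By (6) and induction on the order of creation, every labelled table has $\|\Delta\|_2$ at most $A$ times its label.

We show by induction on $t$ that player $i$'s own label, after her updates at time $t$, is at most $2^{n+2}\bar h_i(t)$. Suppose that it equals $\lambda\bar h_i(t)$ with $\lambda>2^{n+2}$. By the induction hypothesis and (5), all labels that she holds are at most $\lambda\bar r_i(t)$. Since her test has failed, (2) and (5) give
$$\lambda\bar h_i(t)<2\bar\Psi_i(\lambda\bar r_i(t))\le2\lambda^\beta\bar h_i(t).$$
Hence $\lambda<2^{n+2}$, a contradiction.

At time $T$, player $j$ thus holds tables of the other players with labels at most $2^{n+2}\max\{r_j(T),s\}$. Apply Lemma 3.1. □

**Theorem 3.3.** *Under Assumptions 2.1–2.2, Algorithm 2 satisfies $\|\hat x_j-x_j^*\|_2\le C(s+r_j(T))$ for all $j\in\mathcal V$.*

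**Proof.** For $k\ge1$, let $A_k$ be the maximum of $1$ and the ratios $\|\Delta\|_2/\bar h_i(t)$ over the nodes $(i,t)$ of depth $k$. At a leaf, $\bar h_i(t)\ge w_k$, so the ratio is at most $C_1/w_k$. At an inner node, (5) allows us to apply (6) with $A=A_{k+1}$. Therefore $A_k\le C_1w_k^{-p}A_{k+1}^\beta$. The trees are finite, so
$$\ln A_1\le\sum_{k\ge1}\beta^{k-1}\big(\ln C_1+pk\ln(2N)\big)\le C.$$
Apply Lemma 3.1 at the root. □

**Remark 3.1.** Without privacy, the players could send their local tables. Player $j$ would then have error $O(s)$ as soon as she had heard from everyone once. All further dependence on the graphs in Theorem 2.1 is caused by privacy.

## 4. Differentially private distributed algorithms: lower bound

We construct a game whose equilibrium is a sum of displacements at decreasing scales. Each displacement is an entry of one player's array, and the preceding displacements select that entry. The network forces each player to speak before she knows which entry is selected. Privacy prevents her from revealing most of the entries.

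### 4.1. Arrays that remain hidden

**Lemma 4.1.** *Let $\zeta=(\zeta(1),\dots,\zeta(K))$ have independent entries. Suppose that $\mathbb P\{Z\in\Upsilon|\zeta=a\}\le e^{\epsilon'}\mathbb P\{Z\in\Upsilon|\zeta=a'\}+\delta'$ for all $a,a',\Upsilon$. Then*
$$\frac1K\sum_{v=1}^K\operatorname{dep}(\zeta(v);Z)\le\sqrt{\frac{\epsilon'}{2K}}+2\delta'.$$

**Proof.** Let $\mu=\mathcal L(\zeta,Z)$, and let $\nu$ be the product of its two marginals. Averaging the hypothesis gives $\mu(\Upsilon)\le e^{\epsilon'}\nu(\Upsilon)+\delta'$ for every joint event $\Upsilon$. Thus $\mu\wedge e^{\epsilon'}\nu$ has mass at least $1-\delta'$.

Choose a probability measure $\mu'$ with $\mu\wedge e^{\epsilon'}\nu\le\mu'\le e^{\epsilon'}\nu$. Then $d_{TV}(\mu,\mu')\le\delta'$ and $\mathrm{KL}(\mu'\|\nu)\le\epsilon'$. Relative entropy with respect to a product measure is superadditive. Applying this conditionally on $Z$ gives
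$$\sum_v\mathrm{KL}\big(\mu'_{\zeta(v),Z}\,\big\|\,\mathcal L(\zeta(v))\otimes\mu'_Z\big)\le\epsilon'.$$
Use the inequalities of Pinsker and Jensen, and then replace $\mu'$ by $\mu$ in both arguments. □

**Lemma 4.2.** *Fix a player $i$, an integer $K\ge1$, a number $\gamma\in(0,1)$, and $0<\rho\le\gamma^3\min\{1,\eta_i\omega_i(K)\}$. There is a random probability law $Q$ on arrays $\xi\in([-2\gamma,2\gamma]^n)^K$ with the following properties.*

*(a) The mean of $Q$ is $\rho\Theta$, where the $nK$ coordinates of $\Theta$ are i.i.d., lie in $[-2,2]$ and have density at most $6$.*

*(b) If $Z$ is the output of an $(\epsilon_i,\delta_i)$-differentially private mechanism applied to $S_i$ independent samples from $Q$, then $K^{-1}\sum_v\operatorname{dep}(\Theta(v);Z)\le C\gamma$.*

**Proof.** Omit the index $i$. Put
$$\pi=\rho/\gamma\le\gamma^2,\qquad E=2S\epsilon\pi\le2\gamma^2\omega(K),\qquad J=1+\lfloor2E/\Lambda\rfloor .$$
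Take independent arrays $\theta,\zeta_1,\dots,\zeta_J$ with independent coordinates. Those of $\theta$ are uniform on $[0,1]$, and those of $\zeta_l$ have density $e^{-|u|}/2$. With $\arctan$ applied coordinatewise, let $\xi=\gamma\arctan(\theta+\zeta_l)$ with probability $\pi/J$ for each $l$, and let $\xi=0$ otherwise. This defines $Q$, and
$$\Theta=\frac1J\sum_{l=1}^J\arctan(\theta+\zeta_l).$$

(a) Consider one coordinate and condition on the $\zeta_l$. By the inequality between the arithmetic and harmonic means, the derivative of $\Theta$ in $\theta$ is at least the reciprocal of $J^{-1}\sum_l(1+(1+|\zeta_l|)^2)$. This average therefore bounds the conditional density of $\Theta$. Its expectation is $6$.

(b) We first transfer privacy from the samples to the arrays $\zeta_l$, in the manner of Karwa and Vadhan (2018). Changing one $\zeta_l$ changes $Q$ to some $Q'$ with $d_{TV}(Q,Q')\le\pi/J$. Let $\psi(\xi)$ be the probability of an output event when one sample equals $\xi$ and the others have fixed laws. Privacy and $\epsilon\le1$ give $\sup\psi-\inf\psi\le2\epsilon\inf\psi+\delta$. Hence
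$$\int\psi\,dQ\le\Big(1+\frac{2\epsilon\pi}J\Big)\int\psi\,dQ'+\frac{\pi\delta}J .$$
Change the laws of the $S$ samples one at a time. For fixed $\theta$ and $\zeta_{-l}$, the hypothesis of Lemma 4.1 then holds for $\zeta_l$, with $\epsilon'=E/J$ and $\delta'=e^{\epsilon'}S\pi\delta/J$.

The choice of $J$ gives $\epsilon'\le\Lambda/2$. Consequently,
$$J\delta'\le S\sqrt\delta\,\pi\le\gamma^2,\qquad J^2\epsilon'\le E+2E^2/\Lambda\le10\gamma^2K.$$
Set $D(v)=\sum_l\operatorname{dep}\big(\zeta_l(v);(Z,\theta,\zeta_{-l})\big)$. Lemma 4.1 yields
$$\frac1K\sum_vD(v)\le J\sqrt{\frac{\epsilon'}{2K}}+2J\delta'\le C\gamma.\tag{8}$$
Replacing $\zeta_1(v),\dots,\zeta_J(v)$ successively by independent copies gives
$$\operatorname{dep}\big((\zeta_l(v))_{l\le J};(Z,\theta)\big)\le D(v).\tag{9}$$

Next let $a$ index one of the $n$ coordinates of entry $v$. The output depends on $\theta$ only through the arrays $\theta+\zeta_l$. Differentiating their Laplace densities gives
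$$\frac{\partial}{\partial\theta_a}\mathbb P\{Z\in\Upsilon|\theta\}=\sum_l\mathbb E\big[\mathbf 1_{\{Z\in\Upsilon\}}\operatorname{sgn}\zeta_{l,a}\,\big|\,\theta\big].$$
The signs are centred. The absolute value of the $l$th term is thus at most twice the value of $\operatorname{dep}(\zeta_l(v);Z)$ under the conditional law given $\theta$, uniformly in $\Upsilon$.

Integrate over $\theta_a\in[0,1]$ and average over the other coordinates. This shows that resampling $\theta_a$ changes $\mathcal L(Z|\theta)$ by at most $2D(v)$ in expected total variation. Resampling all $n$ coordinates gives $\operatorname{dep}(\theta(v);Z)\le2nD(v)$. Together with (9), we obtain $\operatorname{dep}(\Theta(v);Z)\le(2n+1)D(v)$. Now use (8). □

### 4.2. Construction of the game

Fix $j$ and $T$. Following maximizers backwards in (3) gives an integer $R\ge0$ and pairs $(i_k,t_k)$, $0\le k\le R+1$, such that
$$(i_{R+1},t_{R+1})=(j,T),\quad i_k\ne i_{k+1},\quad t_k=\tau_{i_ki_{k+1}}(t_{k+1}),\quad t_0=-1,\tag{10}$$
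and $r_j(T)=\Psi_{i_R}\circ\dots\circ\Psi_{i_1}(1)$.

Let $\gamma>0$ be a small constant, to be fixed at the end. Until then, $C$ does not depend on $\gamma$. Define
$$\gamma_k=2^{k-R}\gamma,\qquad\rho_0=\gamma_0^3,\qquad\rho_k=\gamma_k^3\,\Psi_{i_k}(\rho_{k-1})\quad(1\le k\le R).$$
Then $\sum_k\gamma_k\le2\gamma$, and repeated use of (2) gives
$$\rho_R\ge r_j(T)\prod_{l\ge0}(2^{-l}\gamma)^{3\beta^l}.\tag{11}$$
The infinite product is positive and does not depend on $R$.

Let $k_0$ be the largest $k\in\{1,\dots,R\}$ with $\rho_{k-1}\le\eta_{i_k}$, and let $k_0=0$ if there is none. From now on, only the levels $k_0,\dots,R$ are used.

*Cells.* Put $K_{k_0}=1$, $\chi_{k_0}\equiv1$ and $v_{k_0}\equiv1$. For $k>k_0$, set
$$M_k=\big\lceil\rho_{k-1}/\Psi_{i_k}(\rho_{k-1})\big\rceil,\qquad K_k=M_k^n,\qquad\ell_k=\rho_{k-1}/M_k .$$
By (1)–(2),
$$\rho_k\le\gamma_k^3\min\{1,\eta_{i_k}\omega_{i_k}(K_k)\},\qquad\rho_k\le2\gamma_k^3\ell_k,\qquad\rho_k\le\gamma_k^3\rho_{k-1}.\tag{12}$$
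Tile $\mathbb R^n$ by cubes of side $\ell_k$. Give the cube containing $y$ the index $v_k(y)=\lfloor y/\ell_k\rfloor\bmod M_k$, computed coordinatewise, so that there are $K_k$ indices. Choose a smooth function $\chi_k:\mathbb R^n\to[0,1]$ that vanishes near the faces of the cubes, equals $1$ at distance at least $\gamma_k\ell_k$ from them, and is $3/(\gamma_k\ell_k)$-Lipschitz.

*Samples.* For each level $k\ge\max\{k_0,1\}$, draw $Q_k$ from Lemma 4.2 with parameters $(i_k,K_k,\gamma_k,\rho_k)$, and write its mean as $\rho_k\Theta_k$. The lemma applies by (12) if $k>k_0$, and because $\rho_k=\gamma_k^3\eta_{i_k}$ if $k=k_0\ge1$. If $k_0=0$, let $Q_0$ be the point mass at $\rho_0\Theta_0$, with $\Theta_0$ uniform on $[0,1]^n$. The levels are independent. Given these laws, a sample $\xi$ of player $i$ consists of independent arrays $\xi^{(k)}\sim Q_k$, one for each level with $i_k=i$.

*Losses.* Translate the strategy sets so that each has $0$ in its interior. Fix $\lambda\in(m,L)$ with $\lambda\max_i\operatorname{diam}\mathcal X_i<G$. Define
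$$f_i=\lambda\Big(\tfrac12\|x_i\|^2-x_i^Tu_i(\bar x-x_i,\xi)\Big),\qquad u_i(y,\xi)=\gamma y\,\mathbf 1_{\{i=j\}}+\sum_{k:\,i_k=i}\chi_k(y)\,\xi^{(k)}(v_k(y)).\tag{13}$$
Then $g_i=\lambda(x_i-u_i(y,\xi))$, and $\|u_i\|\le C\gamma$ on $\mathcal Y_i$. By (12), the mean $U_i$ of $u_i$ over $\xi$ has Lipschitz constant at most
$$\gamma+C\sum_{k>k_0}\frac{\rho_k}{\gamma_k\ell_k}\le C\gamma .$$
For small $\gamma$, every realization of the game therefore satisfies Assumption 2.1.

*Displacements.* For vectors $a=(a_{k_0},\dots,a_R)$, define a profile by
$$x_i(a)=\sum_{k:\,i_k=i}a_k+\gamma\,\mathbf 1_{\{i=j\}}\sum_{k:\,i_k\ne j}a_k .$$
Then $y_{i_k}(x(a))=\sum_lc_{kl}a_l$ with fixed coefficients $c_{kl}\in[0,2]$. Since $i_{k-1}\ne i_k$, we have $c_{k,k-1}\ge1$. Define recursively
$$z_k=\sum_{l<k}c_{kl}a_l,\qquad V_k=v_k(z_k),\qquad a_k=\rho_k\Theta_k(V_k).$$

The entries of $\Theta_k$ are identically distributed and independent of the earlier levels. Thus $a_k/\rho_k$ is independent of $a_{<k}$ and has the law of one entry.

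For $k>k_0$, condition on $a_{<k-1}$. The coordinates of $z_k/\rho_{k-1}$ are then independent, have density at most $6$, and lie in intervals of length at most $8$. Modulo $1$, their densities are at most $54$. Hence
$$\mathbb P\{V_k=v\mid a_{<k-1}\}\le\frac C{K_k},\qquad\mathbb P\{z_k\text{ is within }2\gamma_k\ell_k\text{ of a face}\}\le C\gamma_k.\tag{14}$$

**Lemma 4.3.** *For small $\gamma$, we have $x^*=x(a)$ with probability at least $1-C\gamma$.*

**Proof.** By (12), for $k>k_0$ and small $\gamma$,
$$\|y_{i_k}(x(a))-z_k\|\le4\sqrt n\sum_{l\ge k}\rho_l\le16\sqrt n\,\gamma_k^3\ell_k\le\gamma_k\ell_k .$$
By (14), with probability at least $1-C\gamma$, no $z_k$ with $k>k_0$ is within $2\gamma_k\ell_k$ of a face of its tiling. In that case $\chi_k=1$ and $v_k=V_k$ at the point $y_{i_k}(x(a))$, for every level $k$. Therefore $x_i(a)=U_i(y_i(x(a)))$ for all $i$, which means $\phi(x(a))=0$. Finally, $x(a)\in\mathcal X$ for small $\gamma$. □

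### 4.3. Error analysis of an arbitrary private algorithm

Run any private algorithm on this random game. Let $W_i$ consist of the laws $Q_k$ with $i_k=i$, together with player $i$'s samples and random numbers. The $W_i$ are independent.

Call a set of messages *closed* if, with each message, it contains all messages that its sender had received when sending it. Let $\mathcal M_k$ consist of the messages received by a player $i$ at a time $t$ with $(i,t)\preceq(i_k,t_k)$, together with those sent by $i_k$ at times up to $t_k$. This set is closed, and $\mathcal M_0$ is empty. We need two facts.

**(F1)** *Given a closed set of messages and an initial segment of $(a_k)$, the $W_i$ are conditionally independent.*

To see this, reveal the messages in chronological order and then the displacements in order. Each revealed item is a function of the earlier items and of one $W_i$. Conditioning a product measure on a function of one factor leaves a product measure.

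**(F2)** *The set $\mathcal M_k$ is a function of $(\mathcal M_{k-1},W_{-i_{k-1}})$, and $\hat x_j$ is a function of $(\mathcal M_R,W_{-i_R})$.*

Indeed, by (10), a message in $\mathcal M_k$ from player $i_{k-1}$ was sent no later than $t_{k-1}$. It thus belongs to $\mathcal M_{k-1}$. All other messages in $\mathcal M_k$ can be recomputed chronologically from $W_{-i_{k-1}}$. The same argument applies to the messages that can influence $(j,T)$.

**Lemma 4.4.** *Let $d_k=\operatorname{dep}\big(a_k;(\mathcal M_k,a_{<k},W_{-i_k})\big)$. Then $d_R\le C\gamma$.*

**Proof.** Given $(\mathcal M_k,a_{<k})$, the vector $a_k$ is a function of $W_{i_k}$. By (F1),
$$d_k=\operatorname{dep}\big(a_k;(\mathcal M_k,a_{<k})\big).$$
If $k_0=0$, this gives $d_{k_0}=0$. Otherwise Lemma 4.2(b) with $K=1$ gives $d_{k_0}\le C\gamma_{k_0}$.

Let $k>k_0$ and $Z=(\mathcal M_k,a_{<k-1})$. Fix the laws and sample arrays of all levels other than $k$. Then $a_{<k-1}$ is fixed, and changing one level-$k$ array changes one sample of player $i_k$. Differential privacy is preserved by averaging over the fixed variables, which are independent of level $k$. Lemma 4.2(b) therefore applies to $Z$. With
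$$b(Z,v)=d_{TV}\big(\mathcal L(\Theta_k(v)|Z),\mathcal L(\Theta_k(v))\big)\in[0,1],$$
it gives $K_k^{-1}\sum_v\mathbb E\,b(Z,v)\le C\gamma_k$.

Given $Z$, the vector $a_{k-1}$ is a function of $W_{i_{k-1}}$. By (F1), it is conditionally independent of $\Theta_k$. Since $V_k$ is determined by $(Z,a_{k-1})$, it follows that
$$d_k=\mathbb E\,b(Z,V_k).$$

By (F2), $\operatorname{dep}(a_{k-1};Z)\le d_{k-1}$. Replacing $a_{k-1}$ by an independent copy in the definition of $V_k$ thus changes the last expectation by at most $d_{k-1}$. After the replacement, (14) bounds the conditional probability of each index, given $Z$, by $C/K_k$. Hence $d_k\le d_{k-1}+C\gamma_k$. Sum over $k$. □

**Theorem 4.1.** *Under Assumptions 2.1–2.2, $\mathrm{Err}_j(T)\ge c\,(s+r_j(T))$.*

**Proof.** Since $i_R\ne j$, the vector $x_j(a)$ equals $\gamma a_R$ plus a function of $a_{<R}$. The first coordinate of $a_R/\rho_R$ has density at most $6$. By (F2) and Lemma 4.4,
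$$\mathbb P\big\{\|\hat x_j-x_j(a)\|\le\gamma\rho_R/48\big\}\le\tfrac14+C\gamma .$$
Combine this with Lemma 4.3 and fix $\gamma$ small enough. Then $\|\hat x_j-x_j^*\|>\gamma\rho_R/48$ with probability at least $1/2$. The same holds for at least one realization of the laws $Q_k$. By (11), $\mathrm{Err}_j(T)\ge c\,r_j(T)$.

For the sampling term, choose $i$ with $S_i^{-1/2}=s$. In (13), replace the sum over $k$ by $\gamma\xi e_1$ for player $i$ and by zero for the others. Here $e_1$ is a unit vector, and $\xi\in\{-1,1\}$ has mean $s/4$ or $-s/4$.

The values of $x_j^*$ in these two games are at least $\gamma^2s/2$ apart. The relative entropy between the two laws of the samples is at most
$$S_i\,\frac{(s/2)^2}{1-s^2/16}<\frac12,$$
so their total variation distance is at most $1/2$. In one of the two games, the error is therefore at least $\gamma^2s/4$ with probability at least $1/4$. Thus $\mathrm{Err}_j(T)\ge cs$. □

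**Remark 4.1.** As in Wang et al. (2022), Lipschitz continuity is imposed on expected gradients. The sampled gradients in (13) are smooth and bounded, but their Lipschitz constants are not uniformly bounded. Theorem 4.1 is not claimed for the smaller class with such a uniform bound.

## 5. Consequences and an example

Let $R_j(T)$ be the largest $R$ with the following property. For every sequence $i_1,\dots,i_R,j$ whose consecutive members differ, there are times such that
$$(i_1,t_1)\preceq\dots\preceq(i_R,t_R)\preceq(j,T).$$
Such chains are what is needed to establish nested statements of the form "$j$ knows that $i_R$ knows that …" (Chandy & Misra, 1986). We therefore call $R_j(T)$ the *order of mutual knowledge* available to $j$. Schedules that establish a prescribed order are studied by Herzig and Maffre (2017).

**Corollary 5.1.** *Under Assumptions 2.1–2.2, suppose that all players have the same $(S,\epsilon,\delta)$, and let $R=R_j(T)$. Then $\mathrm{Err}_j(T)$ has order $S^{-1/2}+\Psi^{R}(1)$, where $\Psi^R$ is the $R$th iterate. If $\delta=0$, then*
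$$\Psi^R(1)=(S\epsilon)^{-1+(\frac n{n+1})^R}.$$
*If $\delta>0$, then*
$$(S\epsilon)^{-1+(\frac n{n+2})^R}\le\Psi^R(1)\le\Big(\frac{S\epsilon}{\sqrt{\ln(1/\delta)}}\Big)^{-1+(\frac n{n+2})^R}.$$

**Proof.** By (3), $r_j(T)$ is the maximum of $\Psi^{R'}(1)$ over all chains of the form (10), where $R'$ is the value of $R$ in (10). The iterates do not increase, so a shortest chain attains the maximum.

The times in (10) are the latest possible ones. Hence a sequence of players admits times as in the definition of $R_j(T)$ exactly when this backward recursion does not reach $-1$. The smallest $R'$ is therefore $R_j(T)$.

The formulas follow by iterating $\Psi$. For the last lower bound, use $\Psi(r)\ge(\eta^2r^n)^{1/(n+2)}$ for $r\ge\eta$. □

**Remark 5.1.** For fixed $\epsilon$ and $R$, with $\delta=0$ and $S\to\infty$, the non-private order $S^{-1/2}$ is attainable exactly when $R\ge\ln2/\ln(1+1/n)$.

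On a fixed connected graph of diameter $D$, we have $\min_jR_j(T)=\lfloor T/D\rfloor$. If the union of any $\bar z$ consecutive graphs is strongly connected, then $R_j(T)\ge\lfloor T/((N-1)\bar z)\rfloor$. As $S\epsilon\to\infty$, a total of $O(\bar z\ln\ln(S\epsilon))$ steps thus gives the best order $S^{-1/2}+(S\epsilon)^{-1}$. When $\epsilon\le S^{-1/2}$, at least on the order of $\ln\ln(S\epsilon)$ steps are necessary.

**Remark 5.2.** Dividing time into complete exchanges can lose in the exponent. Let $N\ge3$, and let $\mathcal E_t$ contain only the edge $(t,t+1)$, taken modulo $N$. An exchange between all pairs takes $2(N-1)$ steps. A chain waits at most $N-1$ steps to start and needs at most $N-1$ steps per link. Order $R$ is thus reached at time $(R+1)(N-1)$, by which time only $\lfloor(R+1)/2\rfloor$ successive complete exchanges are possible.

**Corollary 5.2.** *Under Assumptions 2.1–2.2, suppose that $\tau_{ij}(t)\to\infty$ for all $i,j$, and that $\eta_1\ge\eta_2\ge\dots\ge\eta_N$. Then*
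$$\lim_{T\to\infty}r_j(T)=\eta_1\quad(j\ne1),\qquad\lim_{T\to\infty}r_1(T)=\max_{i\ne1}\Psi_i(\eta_1).$$
*If all $\delta_i=0$, the limiting error of player $1$ has order $s+\eta_1^{n/(n+1)}\eta_2^{1/(n+1)}$.*

**Proof.** The limits $h_i$ exist by monotonicity and satisfy $h_j=\Psi_j(\max_{i\ne j}h_i)$. Let $H=\max_ih_i$, so that $H\ge h_1\ge\eta_1$. If $H>\eta_1$, then $h_j\le\Psi_j(H)<H$ for every $j$, which is impossible. Hence $H=h_1=\eta_1$. Substitute this into (3). □

**Remark 5.3.** When privacy dominates the sampling error, the player with the smallest $S_i\epsilon_i$ sets the error of all the others. Her own error can be polynomially smaller, since she may use her samples freely in her final strategy. She still pays for her privacy, because she cannot tell the others precisely where to evaluate their responses. No amount of communication removes this loss.

**Example 5.1.** Take three players on the fixed path $1-2-3$, with $n=1$, $S_i=S$ and $\delta_i=0$. One cautious player has $\epsilon=S^{-3/4}$, and the other two have $\epsilon=S^{-1/2}$. Here $\Psi_i(r)=\max\{\eta_i,\sqrt{\eta_ir}\}$. By Theorem 2.1, $\mathrm{Err}_j(T)$ has order $S^{-e_j/16}$, where (3) gives the following values of $(e_1,e_2,e_3)$.

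| $T$ | Player 2 is cautious | Player 1 is cautious |
|---|---|---|
| 1 | (0, 4, 0) | (0, 2, 0) |
| 2 | (4, 4, 4) | (4, 2, 2) |
| 3 | (4, 6, 4) | (4, 4, 2) |
| 4, 5 | (4, 6, 4) | (5, 4, 4) |
| ≥ 6 | (4, 6, 4) | (6, 4, 4) |

Moving the cautious player from the middle to an end doubles the time needed to reach the limiting exponents. At $T=2$, it changes the order of the largest error from $S^{-1/4}$ to $S^{-1/8}$.

## 6. Conclusion

Under Assumptions 2.1–2.2, the recursion (3) determines each player's minimax error on every time-varying directed graph, up to constants depending on the class of games. Privacy makes the order of communication matter, and unequal privacy levels make a player's position matter.

The results concern information rather than efficiency. The tables can have polynomially many entries in the sample size, decoding is by exhaustive search, and the dependence of the constants on $N$ and $n$ has not been optimized. The corresponding problem with bounded message sizes is not settled here.
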